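# Confidence-Based Resampling Can Cause Linear Regret in Risk-Averse Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We construct finite instances, with a linear kernel and bounded noise, on which ERAHBO (Che et al., 2026) never evaluates the optimum, with probability arbitrarily close to one. Such an instance exists for its theoretical confidence multipliers and for every constant inflation of them.

   *Context:* The existing regret theorem assumes that each round's statistics behave as if the number of runs had been fixed in advance. It leaves the actual stopping rule unanalyzed.

2. We prove a regret bound for the actual rule under bounded noise. Among regular schedules (deterministic, gradually growing multipliers), on a class of finite instances, the threshold for sublinear regret has order $t^{1/6}$. The best worst-case regret exponent is $2/3$.

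   *Context:* Fixed replication achieves exponent $1/2$ on the same class.

## Abstract

ERAHBO is a mean-variance Bayesian optimization method that stops replicating a configuration when its upper confidence bound falls below the incumbent's lower bound. We show that this rule can make the variance model inconsistent and the regret linear. The examples are finite, use a linear kernel and bounded, strictly sub-Gaussian noise, and exist for every positive risk aversion and every nontrivial replication range. They cover the theoretical confidence multipliers and every regular (deterministic, gradually growing) multiplier that eventually stays below a small multiple of $t^{1/6}$. Conversely, under bounded noise and nonvanishing prior variance, a large multiple of $t^{1/6}$ gives regret $O(T^{2/3})$ on finite domains. No regular schedule improves this worst-case rate.

## 1 Introduction

Reinforcement learning outcomes vary greatly between seeds, so hyperparameter optimization should account for variance as well as mean return. RAHBO (Makarova et al., 2021) runs each queried configuration a fixed number of times. It fits one Gaussian process (GP) to the sample means and another to the sample variances. ERAHBO (Che et al., 2026) saves runs by ending a round once the queried configuration appears worse than the incumbent.

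Che et al. extend RAHBO's regret bound to varying replication counts, assuming that the statistics of each round still obey the fixed-sample observation model. Their rule, however, chooses the count by looking at the runs being summarized. They explicitly leave this optional-stopping analysis open.

We show that the guarantee fails for the rule itself. A rejected configuration returns whenever the growing multiplier $\beta_t$ lifts its upper bound to that of the incumbent. It therefore returns almost exactly at the stopping boundary, where its next few outcomes decide the length of the round. Each such round contributes a biased sample variance. Increasing $\beta_t$ produces more of these rounds, with the same bias in each.

One run moves the upper bound of a rejected configuration by about $\beta_t^{-2}$. The incumbent's interval has width about $\beta_t/\sqrt t$. The mechanism operates while the first quantity dominates, that is, while $\beta_t\ll t^{1/6}$. We prove matching results on both sides of this threshold for regular schedules and finite instances with bounded noise.

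## 2 Problem formulation

A run at $x\in\mathcal X$ returns $f(x)+\xi(x)$. The noise is centered, independent across runs, and has variance $\rho^2(x)\in[\underline\rho^2,\bar\rho^2]$, where $\underline\rho>0$. The functions $f$ and $\rho^2$ lie in the separable reproducing kernel Hilbert spaces (RKHSs) of kernels $\kappa^f$ and $\kappa^{\rm var}$. Round $t$ makes $k_t$ runs at $x_t$. For a fixed $\alpha>0$, the objective and regret are

$$
\mathrm{MV}(x)=f(x)-\alpha\rho^2(x),\qquad R_T=\sum_{t=1}^T k_t\Big(\max_x\mathrm{MV}(x)-\mathrm{MV}(x_t)\Big).
$$

Our lower bounds use the class $\mathcal C(N,\underline\rho,\bar\rho)$ of instances with:

- at most $N$ configurations;
- both kernel diagonals in $[1/4,1]$ and both RKHS norms at most $1$;
- noise that satisfies $|\xi|\le\bar\rho$ and is strictly sub-Gaussian, meaning $\mathbb E e^{\lambda\xi(x)}\le e^{\lambda^2\rho^2(x)/2}$ for all $\lambda$.

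For fixed $k$, the sample variance is a U-statistic whose kernel takes values in $[0,2\bar\rho^2]$. By Hoeffding (1963), its error is sub-Gaussian with proxy $\bar\rho^4/\lfloor k/2\rfloor\le2\bar\rho^4/(k-1)$. These instances therefore satisfy the assumptions of Che et al. whenever $k_t$ is chosen before round $t$.

## 3 Related work

The closest results are those of Makarova et al. (2021) and Che et al. (2026). Dai et al. (2023) also adapt replication counts, but choose them before seeing the corresponding runs. VeRA-BO (2026) avoids replication by learning the variance from residuals. None of these works analyzes variances from rounds stopped on their own outcomes.

Stopping bias is classical, including for the inverse sampling scheme that emerges in our example (Haldane, 1945). Neyman and Scott (1948) showed that a variance bias within small groups can survive pooling. In bandits, Shin et al. (2019) give conditions for the consistency of sample means, and Shin et al. (2020) simulate the bias of stopped sample variances. Wang et al. (2026) show that larger UCB multipliers reduce the standardized bias of sample means. The bias we find persists as the multiplier grows.

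Ben Yahmed et al. (2026) obtain linear regret for LinUCB with a small fixed multiplier, whereas our multipliers can grow polynomially. Our construction borrows two geometric ideas. Nearly identical good actions can be distinguished through poor actions (Lattimore and Szepesvári, 2017), and small biases can add up across coordinates (Hamidi and Bayati, 2020). Our upper bound widens intervals to absorb corrupted observations, as do Lykouris et al. (2018) and Bogunovic et al. (2020). The new step there is to bound the corruption created by the stopping rule.

## 4 Method

This section specifies the algorithm and the schedules that we analyze.

### 4.1 ERAHBO

Fix $2\le k_{\min}<k_{\max}$ and write $K=k_{\max}$. Given a feature map $\phi$ and observations $y_s$ with noise levels $\nu_s$, the GP posterior is

$$
V=I+\sum_s\frac{\phi(x_s)\phi(x_s)^\top}{\nu_s},\qquad
\mu(x)=\phi(x)^\top V^{-1}\sum_s\frac{\phi(x_s)y_s}{\nu_s},\qquad
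\sigma(x)=\|\phi(x)\|_{V^{-1}}.
$$

The algorithm starts without data. A subscript $t$ refers to the start of round $t$, and $\ell\in\{f,\mathrm{var}\}$ names the model.

**Variance model.** It receives the sample variance $\hat s_s^2$ of each round $s$, with noise level $\bar\rho^4/\omega_{k_s}$. We allow any weights $0<\omega_k\le(k-1)/2$. These include RAHBO's choice $\omega_k=(k-1)/2$ and the uniform choice $\omega_k=(k_{\min}-1)/2$ given by Che et al.

**Mean model.** It receives the sample means with noise levels $r_t(x_s)/k_s$, where

$$
r_1=\bar\rho^2,\qquad r_t=\min\{\mu^{\rm var}_{t-1}+\beta^{\rm var}_{t-1}\sigma^{\rm var}_{t-1},\ \bar\rho^2\}.
$$

A nonpositive value is replaced by $\bar\rho^2$. This never happens on the events used below.

**Selection and stopping.** Define

$$
\mu_t=\mu^f_t-\alpha\mu^{\rm var}_t,\qquad w_t=\beta^f_t\sigma^f_t+\alpha\beta^{\rm var}_t\sigma^{\rm var}_t,
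$$

$$
U_t=\mu_t+w_t,\qquad B_t=\max_{s<t}\,(\mu_t-w_t)(x_s),\qquad B_1=-\infty.
$$

ERAHBO selects $x_t\in\arg\max U_t$, breaking ties in a fixed order. Let $U_{t,k}$ be the upper bound after adding the statistics of the first $k$ runs of the round. The round ends at the first $k\ge k_{\min}$ with $U_{t,k}(x_t)\le B_t$, and at $k=K$ at the latest. As in Che et al., $B_t$ and the multipliers stay fixed within a round. We also keep $r_t$ fixed, a detail they leave unspecified.

### 4.2 Confidence schedules

A **log-determinant schedule** is

$$
\beta_t^\ell=A\Big(\sqrt{\ln\det V_t^\ell+2\ln(1/\delta)}+\mathcal B_\ell\Big),\qquad A\ge1,\quad 0<\delta\le\tfrac12,\quad \mathcal B_\ell\ge0.
$$

The theoretical choice of Che et al. has $A=1$, with $\mathcal B_\ell$ the RKHS norm.

A **regular schedule** sets $\beta^f_t=\beta^{\rm var}_t=b_t$, where $b_t$ is deterministic and nondecreasing, $b_t^2\ge1+\ln t$, and $b_{t+1}^2-b_t^2\to0$. Examples are $C\sqrt{1+\ln t}$ and $Ct^a$ with $0<a<1/2$, for sufficiently large $C$.

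## 5 Results

Throughout, $\alpha>0$, $k_{\min}<K$ and the weights $\omega$ are arbitrary but fixed.

### 5.1 Does the regret guarantee survive the stopping rule?

**Theorem 1.** *There are $d\in\mathbb N$ and $\bar\rho,c_0>0$, and for every $\chi\in(0,1)$ there is $\underline\rho>0$, with the following property. Take any log-determinant schedule, or any regular schedule with $\limsup_t b_t/t^{1/6}\le c_0$. Then there is an instance in $\mathcal C(d+1,\underline\rho,\bar\rho)$, with the linear kernel on $\mathbb R^d$ for both models, such that*

$$
\mathbb P(\text{ERAHBO never evaluates the maximizer of }\mathrm{MV})\ge1-\chi.
$$

*On this event, $R_T\ge cT$ for all $T$, where $c>0$ depends on the instance.*

Appendix A gives the proof. A union bound over the stopping checks only changes $\delta$, so it cannot repair the guarantee. Neither can another choice of the weights $\omega$.

In the example, ERAHBO ends up replicating poor configurations until their first unsuccessful run. Consider fair two-valued outcomes and the range $k\in[2,20]$ used by Che et al. This sampling scheme inflates the pooled variance by about 15% with RAHBO's weights and about 27% with uniform weights.

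### 5.2 Can wider confidence bounds restore it?

Define the information gain

$$
G_t=1+\max_\ell\max_{x_1,\dots,x_t}\ln\det\big(I+[\kappa^\ell(x_i,x_j)]_{i,j\le t}\big).
$$

**Theorem 2.** *Suppose that $|\xi|\le M$, both RKHS norms are at most $\mathcal B$, and both kernel diagonals lie in $[\kappa_0,1]$ with $\kappa_0>0$. For $\delta\in(0,1)$, there are $C_0,C_1$ depending only on $(M,\mathcal B,\kappa_0,\underline\rho,\bar\rho,\alpha,K,\omega,\delta)$ such that each statement below holds with probability at least $1-\delta$, simultaneously for all $T$.*

1. *If $|\mathcal X|\le N$ and both multipliers equal a deterministic nondecreasing $b_t\ge C_0\sqrt N\,t^{1/6}$, then $R_T\le C_1b_T\sqrt{NT}$.*
2. *On any domain, $\beta^{\rm var}_t=C_0\sqrt{G_t}\,t^{1/6}$ and $\beta^f_t=C_0^2G_t\,t^{1/6}$ give $R_T\le C_1G_T^{3/2}T^{2/3}$.*

The proof, in Appendix B, assumes nothing about the stopped statistics. For the squared exponential kernel on a compact Euclidean domain, the second bound is $\tilde O(T^{2/3})$.

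### 5.3 Is there a better regular schedule?

Take the class of Theorem 1 with $\chi=1/4$. Let $\mathcal R_T(b)$ be the supremum over this class of ERAHBO's median regret under the schedule $b$.

**Theorem 3.** *Every regular schedule satisfies $\limsup_T T^{-2/3}\mathcal R_T(b)>0$. For sufficiently large $C$, the regular schedule $b_t=Ct^{1/6}$ satisfies $\mathcal R_T(b)=O(T^{2/3})$.*

Appendix C gives the proof. With the stopping rule switched off, a regular schedule achieves $O(\sqrt{T\ln T})$ on the same class (see the remark in Appendix B). The loss is therefore caused by the rule.

## 6 Conclusion

Confidence-based resampling can turn a no-regret method into one that never evaluates the optimum. On our class of instances, repairing it with a regular schedule requires multipliers that reach order $t^{1/6}$, and raises the optimal regret exponent from $1/2$ to $2/3$.

These results do not contradict the conditional theorem of Che et al. They show that its observation-model hypothesis cannot be removed. The counterexample is asymptotic, its dimension is large, and its optimality gap is small and depends on the schedule. It does not challenge their experiments, which use different constant multipliers for selection and stopping. We do not determine the best rate for horizon-tuned constants, schedules with jumps, or separate stopping multipliers.

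## A Linear regret for ERAHBO

For $p\in[1/6,1/2]$, let $\zeta$ equal $1$ and $-1$ with probability $p$ each, and $0$ otherwise. Its variance is $2p$, and it is strictly sub-Gaussian. Indeed, for $j\ge1$ the coefficients of $\lambda^{2j}$ in $\mathbb Ee^{\lambda\zeta}$ and $e^{p\lambda^2}$ are $2p/(2j)!$ and $p^j/j!$. Their ratio is $1$ at $j=1$ and is multiplied by $1/(2p(2j+1))\le1$ at each step.

Let $\zeta_1,\dots,\zeta_K$ be independent copies, and let $S_k^2$ be the sample variance of the first $k$. Let $\tau$ be the first $k\ge k_{\min}$ for which $\zeta_1,\dots,\zeta_k$ are not all $1$, or $K$ if there is no such $k$. Put

$$
D=\frac{\mathbb E[\omega_\tau(S_\tau^2-2p)]}{\mathbb E[\omega_\tau]}.
$$

**Lemma 1.** *For every choice of positive weights, some $p\in[1/6,1/2]$ gives $D\ne0$.*

*Proof.* Write $j=k_{\min}$. We have $\mathbb ES_j^2=2p$. The event $\{\tau>j\}$ has probability $p^j$ and forces $S_j^2=0$. A string of $k-1$ ones followed by $0$ or $-1$ has sample variance $1/k$ or $4/k$, respectively. The numerator of $D$ is therefore

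$$
2p^{j+1}\omega_j+\sum_{k=j+1}^Kp^{k-1}\omega_k\Big(\frac{1+2p}{k}-2p(1-p)\Big)-2p^{K+1}\omega_K.
$$

The coefficient of $p^j$ is $\omega_{j+1}/(j+1)>0$, so this polynomial has finitely many roots. ∎

### A.1 The base instance

Fix $p$ as in Lemma 1. In this appendix, $O(\cdot)$ hides constants depending only on $(\alpha,K,\omega,p)$. The symbols $\lesssim$ and $\asymp$ allow any constants independent of $t$.

We choose a sufficiently small $u\in(0,1/(4K+4)]$, and then a sufficiently small $h>0$. Set

$$
\bar\rho=h,\qquad \Delta=2(1-u)h,\qquad g=\alpha h^2|D|,\qquad m=\lceil(24h/g)^2\rceil,\qquad d=m+2.
$$

The base domain is an orthonormal basis of $\mathbb R^d$. It consists of two *anchors* $a_1,a_2$ and $m$ *probes* $e_1,\dots,e_m$. Step 1 will choose $h_0\in(0,h)$.

| Configuration | Mean | Noise | MV |
|---|---|---|---|
| anchor | $\Delta+2p\alpha h_0^2$ | $h_0\zeta$ | $\Delta$ |
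| probe | $0$ | $h\zeta$ | $-2p\alpha h^2$ |

Extend $f$ and $\rho^2$ linearly to $\mathbb R^d$. Both norms are $O(h)$, because $h^2\sqrt d=O(h)$, so we may assume they are at most $1/4$. Give each configuration an independent table of copies of $\zeta$, with one row of $K$ entries per visit. A round reveals a prefix of its row.

The posteriors are diagonal. At a configuration with $n$ runs and total weight $W=\sum\omega_{k_s}$,

$$
\mu^f=\frac{\sum y}{n+r_t},\quad \sigma^f=\sqrt{\frac{r_t}{n+r_t}},\quad
\mu^{\rm var}=\frac{\sum\omega_{k_s}\hat s_s^2}{W+h^4},\quad \sigma^{\rm var}=\frac{h^2}{\sqrt{W+h^4}}.\tag{1}
$$

Here $0\le\mu^{\rm var}\le2h^2$ and $n\min_k\omega_k/K\le W\le n/2$. For small $h$, it follows that

$$
\frac{\alpha h^2\beta^{\rm var}_t}{\sqrt{n+1}}\le w\le\frac{\beta^f_t+\alpha\beta^{\rm var}_t}{\sqrt{n+1}}.\tag{2}
$$

These formulas also apply at the checks within a round.

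Each diagonal entry of $V_t^\ell$ is at least $n+1$, so $\det V_t^\ell\ge t$. Hence log-determinant schedules also satisfy $(\beta_t^\ell)^2\ge1+\ln t$. This gives $r_t\ge h^2/\sqrt{n+1}$, so each diagonal entry is at most $(n+1)^2/h^4$. For a log-determinant schedule, define the regular sequence $b_t=A\sqrt{2(1+\ln t)}$. Both kinds of schedule then satisfy $\beta_t^\ell\asymp b_t$.

### A.2 Proof of Theorem 1

**Step 1 (Anchors never stop early).** Suppose that all earlier anchor rounds used $K$ runs. At the start of a round or at a check, an anchor's data then consist of complete rows and at most one prefix.

By (1), the error $\mu-\Delta$ has a prior part and a noise part. The prior part has magnitude at most $f\cdot(\sigma^f)^2+\alpha\rho^2\cdot(\sigma^{\rm var})^2\le w/4$. The noise part vanishes if $n=0$. Otherwise, apply Hoeffding's inequality and the Borel–Cantelli lemma to the table entries and to the row variances. This bounds its magnitude by

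$$
h_0\,\Xi\,\sqrt{(1+\ln n)/(n+1)},
$$

where $\Xi$ is an almost surely finite function of the anchor tables that depends on neither $h_0$ nor the schedule.

Choose $h_0$ so that $\mathcal E=\{4\sqrt K h_0\Xi\le\alpha h^2\}$ has probability at least $1-\chi/2$. Since $n\le Kt$, we have $1+\ln n\le K(\beta_t^{\rm var})^2$. On $\mathcal E$, (2) therefore bounds the noise part by $w/4$, and

$$
|\mu(a_j)-\Delta|\le w(a_j)/2.\tag{3}
$$

Thus an anchor's upper bound exceeds $\Delta$, and its lower bound is below $\Delta$. A probe's lower bound is at most $h<\Delta$. Hence $B_t<\Delta$, and an anchor round cannot stop early. By induction, (3) always holds on $\mathcal E$.

From now on we work almost surely on $\mathcal E$. Asymptotic statements refer to $t\to\infty$, and $o(\cdot)$ may depend on all parameters and on the sample path.

**Step 2 (The incumbent's interval is narrow).** Let $n_{t,i}$ be the number of runs at probe $i$. Selecting this probe requires $w_t(e_i)>\Delta-h\ge h/2$. By (2) and the monotonicity of $b_t$, we get $n_{t,i}\lesssim b_t^2\lesssim t^{1/3}$. So all but $o(t)$ rounds select anchors.

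If anchor $a$ is selected and $a'$ is the other one, (3) gives $w_t(a')\le3w_t(a)$. By (2), their run counts then satisfy $n_a+1\lesssim n_{a'}+1$. Consequently both anchors have $\asymp t$ runs, and eventually $w_t(a_j)\le C_*b_t/\sqrt t$. For regular schedules, $C_*$ depends only on $\alpha$ and $h$.

Choose $c_0$ with $2C_*c_0^3\le h/8$. For log-determinant schedules, use $b_t^3/\sqrt t\to0$ instead. In both cases, (3) eventually gives

$$
0<\max_jU_t(a_j)-\Delta\le\frac{h}{8b_t^2},\qquad 0<\Delta-B_t\le\frac{h}{8b_t^2}.\tag{4}
$$

By the strong law, $r_t(a_j)\to2ph_0^2$. For a log-determinant schedule, each anchor thus contributes $(1+o(1))\ln t$ to $\ln\det V_t^\ell$, while the probes contribute $\lesssim\ln\ln t$. So $\beta_t^\ell/b_t\to1$ for both kinds of schedule.

**Step 3 (Probe counts track the multiplier).** Each $n_{t,i}$ tends to infinity. Otherwise $U_t(e_i)\to\infty$, contradicting (4) at anchor rounds. The successive revealed outcomes at a probe are independent and centered, so $\mu_t^f(e_i)\to0$.

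Put $q_{t,i}=b_t/\sqrt{n_{t,i}}$. By (1), eventually

$$
U_t(e_i)=(1+o(1))\,q_{t,i}\Big(\sqrt{r_t(e_i)}+O(h^2)\Big)+O(h^2).\tag{5}
$$

When the probe is selected, $U_t(e_i)>\Delta$ and $r_t\le h^2$, so $q_{t,i}\ge2(1-u)-O(h)$. This extends to all large $t$, since $b_t$ is nondecreasing and a visit adds at most $K$ runs.

In particular, $q_{t,i}\ge3/2$. Hence $\beta_t^{\rm var}\sigma_t^{\rm var}(e_i)\ge(1-o(1))q_{t,i}h^2\ge h^2$, and eventually $r_t(e_i)=h^2$.

At anchor rounds, (4) and (5) now give $q_{t,i}\le2(1-u)+O(h)$. For general $t$, let $s\le t$ be the latest anchor round. Then $t-s\le\sum_in_{t,i}\le mb_t^2$, so regularity gives $b_t^2-b_s^2=o(b_t^2)$. The upper bound therefore extends as well. For all large $t$,

$$
q_{t,i}=2(1-u)+O(h)\in[3/2,2],\qquad U_t(e_i)=\Delta+O(h^2).\tag{6}
$$

All counts diverge and have bounded increments, and each $r_t(x)$ has a positive limit. The increments of $\ln\det V_t^\ell$ therefore vanish. For both kinds of schedule,

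$$
\beta^\ell_{t+1}-\beta^\ell_t=o(1/b_t).\tag{7}
$$

**Step 4 (Most probe rounds stop at $\tau$).** Define

$$
z_{t,i}=n_{t,i}\,(U_t(e_i)-\Delta)/h.
$$

Consider a late round at probe $i$, with $n=n_{t,i}$ and row $\zeta_1,\dots,\zeta_K$. By (1) and (6), the first $k$ runs have three effects:

- $\mu^f$ changes by $(h/n)\big(\sum_{j\le k}\zeta_j+o(1)\big)$.
- $\beta^f\sigma^f$ changes by $-(h/n)\big(kq_{t,i}/2+o(1)\big)$.
- $\mu^{\rm var}$ and $\beta^{\rm var}\sigma^{\rm var}$ each change by $O(h^2/n)$.

Therefore

$$
I_k:=\frac nh\big(U_{t,k}(e_i)-U_t(e_i)\big)=\sum_{j\le k}(\zeta_j-1)+ku+O(h).
$$

By (7), updating the multipliers changes every probe's $z$ by $o(1)$. By (6), replacing the factor $n$ by $n+k_t$ changes the selected probe's $z$ by $O(h)$. Thus $z_{t+1,i}-z_{t,i}$ has the same expansion as $I_{k_t}$.

Take $h$ small enough that the errors in both expansions are at most $u$. Both quantities then obey the following bounds.

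- If all revealed entries equal $1$, the quantity lies in $(0,(K+1)u]$.
- Otherwise, it is at most $-1+(K+1)u\le-3/4$.

The stopping test is

$$
z_{t,i}+I_k+n(\Delta-B_t)/h\le0.
$$

By (4) and (6), the selected probe has $z_{t,i}>0$, and the last term lies in $(0,1/8]$. Hence **$k_t=\tau$ whenever $z_{t,i}\le1/2$**. Call the probe rounds with $z_{t,i}>1/2$ *exceptional*.

To count them, let $\Phi_t=\sum_i(z_{t,i}-1/8)_+$. At a late anchor round, (4) gives $\Phi_t=0$, so $\Phi_{t+1}=o(1)$. At a late probe round,

$$
\Phi_{t+1}\le\Phi_t+(K+1)u-\tfrac38\,\mathbf 1\{\text{exceptional and }\zeta_1\ne1\}+o(1).
$$

Sum over the first $J$ probe rounds. Each intervening block of anchor rounds adds only $o(1)$, because $\Phi$ is zero at its last round. Since $\Phi\ge0$, the indicators sum to at most $\frac83(K+1)uJ+o(J)$.

Whether a round is exceptional is determined before its first run, and $\mathbb P(\zeta_1\ne1)\ge1/2$. By the strong law for bounded martingale differences, eventually at most $6(K+1)uJ$ of the first $J$ probe rounds are exceptional.

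**Step 5 (The variance estimates stay biased).** At each probe, consider the sum over visits of

$$
\omega_{k_s}\big(\hat s_s^2-(2p+D)h^2\big).
$$

If every row were stopped at its own $\tau$, the terms would be independent, bounded and centered. The sum would then be $o(b_t^2)$. Apart from finitely many rounds, only exceptional rounds alter a term, each by $O(h^2)$.

By (6), there are at most $mb_t^2$ probe rounds before $t$, and each probe has $1/W=O(b_t^{-2})$. Step 4 and (1) give

$$
\limsup_t\frac1m\sum_{i=1}^m\big|\mu_t^{\rm var}(e_i)-(2p+D)h^2\big|=O(uh^2).\tag{8}
$$

The implied constant is independent of $u$, $h$ and $m$. Our initial choice of $u$ can therefore make (8) at most $|D|h^2/8$. The true variance is $2ph^2$, so the variance model is inconsistent.

**Step 6 (Hiding the optimum).** Write $\bar e=m^{-1}\sum_ie_i$ and $\bar a=(a_1+a_2)/2$. The posteriors are diagonal, so $\sigma_t^\ell(\bar e)\le m^{-1/2}\max_i\sigma_t^\ell(e_i)$. By (6), eventually

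$$
w_t(\bar e)\le3h/\sqrt m\le g/8.
$$

Let $v=\operatorname{sgn}(D)\,\bar e+\theta\bar a$, with $\theta$ chosen so that $\mathrm{MV}(v)=g/2$. The error and the width at $\bar a$ both tend to zero. Hence (8) gives

$$
\limsup_tU_t(v)\le\frac g2-g+\frac g8+\frac g8<0.\tag{9}
$$

Set $x^*=\bar a+\varepsilon v$ with $\varepsilon>0$, so that $\mathrm{MV}(x^*)=\Delta+\varepsilon g/2$. On $\mathbb R^d$, the function $U_t$ is a linear function plus a norm. Thus

$$
U_t(x^*)\le U_t(\bar a)+\varepsilon U_t(v).
$$

Moreover, $U_t(\bar a)<\max_jU_t(a_j)$ for every $t$, since $\sqrt{s_1^2+s_2^2}<s_1+s_2$ for positive $s_1,s_2$. By (9), $U_t(v)>0$ for only finitely many $t$. So there is a random $\varepsilon_0>0$ such that

$$
U_t(x^*)<\max_jU_t(a_j)\qquad\text{for all }t\ge1\text{ and all }\varepsilon<\varepsilon_0.
$$

Choose a deterministic $\varepsilon$ with $\mathbb P(\mathcal E\cap\{\varepsilon<\varepsilon_0\})\ge1-\chi$. Add $x^*$ to the domain, with mean $f(x^*)$ and noise $\rho(x^*)\zeta/\sqrt{2p}$. After decreasing $\varepsilon$ if necessary, the instance lies in $\mathcal C(d+1,h_0/4,h)$.

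On the chosen event, induction over rounds shows that ERAHBO behaves exactly as on the base instance. It never evaluates $x^*$, and every run has regret at least $\varepsilon g/2$. ∎

## B Regret bound under optional stopping

We use the following published inequality.

**Lemma 2** (Abbasi-Yadkori, 2012, Chapter 3). *Let $\psi_s$ be predictable vectors in a separable Hilbert space. Let $\epsilon_s$ be martingale differences with $|\epsilon_s|\le L$, and put $H_t=I+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all $t$,*

$$
\Big\|\sum_{s\le t}\epsilon_s\psi_s\Big\|^2_{H_t^{-1}}\le L^2\big(\ln\det H_t+2\ln(1/\delta)\big).
$$

*Proof of Theorem 2.* The constants $c,C$ depend only on the parameters listed in the theorem. We choose $C_0\ge1$ last.

Write $\phi_s$ for the feature of $x_s$ in the model under discussion. If the observations have errors $\epsilon_s$, the posterior formulas bound the estimation error at $x$ by

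$$
\sigma(x)\Big(\mathcal B+\Big\|\sum_s\phi_s\epsilon_s/\nu_s\Big\|_{V^{-1}}\Big).\tag{10}
$$

All noise levels are bounded above, so $V\succeq c(I+\sum_{s\in S}\phi_s\phi_s^\top)$ for every set $S$ of past rounds. This gives

$$
\Big\|\sum_{s\in S}\lambda_s\phi_s\Big\|_{V^{-1}}^2\le C\sum_{s\in S}\lambda_s^2,\qquad
\sum_{s\le t}\sigma_s^\ell(x_s)^2\le CG_t.\tag{11}
$$

The first inequality holds for arbitrary real $\lambda_s$. The second follows by telescoping log-determinants. In case 1 we also use $G_t\le CN(1+\ln t)$, and that $\sigma_s^\ell(x_s)^2\le C/j$ at the $j$th visit to a configuration.

Call round $t$ *valid* if both models have error at most $\beta_t^\ell\sigma_t^\ell$ everywhere. Call it *exposed* if $\max_\ell\sigma_t^\ell(x_t)^2>c_1t^{-1/3}$, where $c_1\le1$ is chosen next. Exposure is determined before the runs of the round.

**Step 1 (Only exposed rounds stop early).** Suppose that rounds $1,\dots,t$ are valid, with $t\ge2$. Then $r_t\ge\underline\rho^2$, so all noise levels are bounded below. Hence $\sigma_t^\ell(x)^2\ge\kappa_0/\|V_t^\ell\|\ge c/t$. If $x'$ attains $B_t$, then

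$$
U_t(x_t)-B_t\ge2w_t(x')\ge c(\beta_t^f+\beta_t^{\rm var})/\sqrt t.\tag{12}
$$

Adding an observation $y$ at $x_t$ with noise level $\nu$ changes the posterior mean there by at most $\sigma^2|y-\mu|/\nu$. It decreases the standard deviation by at most $\sigma^3/(2\nu)$. Bounded noise and validity give $|y-\mu|\le C+\beta\sigma$.

Since $\beta_t^\ell\ge t^{1/6}$, an unexposed round satisfies, for every $k$,

$$
U_t(x_t)-U_{t,k}(x_t)\le C\sum_\ell\big(\sigma_t^\ell(x_t)^2+\beta_t^\ell\sigma_t^\ell(x_t)^3\big)\le Cc_1\frac{\beta_t^f+\beta_t^{\rm var}}{\sqrt t}.
$$

Fix $c_1$ so that this is strictly smaller than the lower bound in (12). The round then uses $K$ runs. So does round $1$.

**Step 2 (The variance model).** Put $Q_t=N$ in case 1 and $Q_t=G_t$ in case 2. The visit bound or (11) shows that at most $CQ_tt^{1/3}$ of the first $t$ rounds are exposed.

Generate all $K$ potential runs in every round, and let $\eta_s$ be the error of their sample variance. These errors are bounded martingale differences. Apply Lemma 2 to them at level $\delta/2$, with $\psi_s=\phi_s\mathbf 1\{s\text{ unexposed}\}$.

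If all rounds before $t$ are valid, Step 1 shows that $\eta_s$ is the actual error in each unexposed round. These rounds contribute at most $C\sqrt{G_t}$ to the norm in (10). By (11), the exposed rounds contribute at most $C\sqrt{Q_t}\,t^{1/6}$. For large $C_0$, the variance bounds therefore hold in round $t$.

**Step 3 (The mean model).** Let $Z_s$ be the sum of the noise terms revealed in round $s$. By optional stopping, the $Z_s$ are bounded martingale differences. The vector in (10) is $\sum_{s<t}\phi_sZ_s/r_t(x_s)$. Its weights depend on later data, so Lemma 2 does not apply to it directly. Assume again that all earlier rounds are valid.

In case 1, let $j_x$ count the visits to $x$, and let $Y_x=\sum_{s<t:\,x_s=x}Z_s$. Replacing each $Z_s$ by $Y_{x_s}/j_{x_s}$ leaves the vector unchanged. By (11), its squared norm is at most

$$
C\sum_x\frac{Y_x^2}{1+j_x}\le CN(1+\ln t).
$$

The last inequality is Lemma 2 at level $\delta/2$, with one orthonormal feature per configuration.

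In case 2, split $1/r_t$ into $1/\rho^2$ and a remainder. By Lemma 2 at level $\delta/2$, the first part contributes at most $C\sqrt{G_t}$. Validity in round $t-1$ gives

$$
\Big|\frac1{r_t(x_s)}-\frac1{\rho^2(x_s)}\Big|\le C\beta^{\rm var}_{t-1}\sigma^{\rm var}_{t-1}(x_s)\le C\beta^{\rm var}_t\sigma^{\rm var}_s(x_s).
$$

By (11), the remainder contributes at most $C\beta_t^{\rm var}\sqrt{G_t}$.

In either case, a large $C_0$ makes the mean bounds hold in round $t$. By induction, all rounds are valid with probability at least $1-\delta$.

**Step 4 (Cumulative regret).** Validity and the selection rule give $R_T\le2K\sum_{t\le T}w_t(x_t)$. By the visit bound or (11), together with Cauchy–Schwarz, $\sum_{t\le T}\sigma_t^\ell(x_t)\le C\sqrt{Q_TT}$. Both claims follow. ∎

**Remark on fixed replication.** If $k_t\equiv K$, Step 1 is unnecessary and Step 2 can treat every round as unexposed. On a finite domain, $b_t=C_0\sqrt{N(1+\ln t)}$ then gives $R_T=O(N\sqrt{T\ln T})$ with probability at least $1-\delta$. With the stopping rule switched on, Theorem 1 applies to this same schedule.

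## C Optimality among regular schedules

*Proof of Theorem 3.* The upper bound is Theorem 2 with $\delta=1/4$. If $\limsup_t b_t/t^{1/6}\le c_0$, the lower bound follows from Theorem 1. Otherwise, $b_T\ge c_0T^{1/6}$ for infinitely many $T$. Fix a large such $T$.

**Step 1 (The instance).** Take two configurations, the identity kernel for the mean, and $\kappa^{\rm var}\equiv1$. Let the means be $\gamma$ and $0$, where $\gamma>0$ is chosen below, and let the noise be uniform on $\{-h,h\}$. The variance terms cancel in the selection rule, and both configurations have the same $r_t$.

**Step 2 (A likely event).** A round whose first two runs differ has $\hat s^2\ge2h^2/K$, wherever it stops. With probability $1-o(1)$, at least $T/4$ of the first $T-2$ rounds are of this kind. Then $r_t\ge r_*$ throughout $[T,2T]$, for some $r_*>0$ depending only on $(h,K,\omega)$.

By Hoeffding's inequality, also with probability $1-o(1)$, the first $n$ noise terms at either configuration have a sum of magnitude at most $\sqrt n\ln T$, for all $n\le2KT$. Since $b_T\ge c_0T^{1/6}$, the noise part of $\mu_t^f(j)$ then has magnitude at most $b_t\sigma_t^f(j)/2$ throughout $[T,2T]$. Both probability bounds are uniform in $\gamma$.

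**Step 3 (Forced exploration).** Set $\gamma=c_0\sqrt{r_*}\,T^{-1/3}$. For large $T$, the instance belongs to the class. Suppose that both events occur and that configuration $2$ receives fewer than $T/100$ runs in $2T$ rounds.

Some round $t\in[T,2T]$ then selects configuration $1$, which already has at least $T$ runs. In this round,

$$
\sigma_t^f(1)\le\sqrt{r_t/T},\qquad \sigma_t^f(2)\ge9\sqrt{r_t/T},\qquad
\gamma+\tfrac32b_t\sigma_t^f(1)\ge\tfrac12b_t\sigma_t^f(2).
$$

These imply $\gamma\ge3b_T\sqrt{r_*/T}\ge3\gamma$, a contradiction. Hence, with probability $1-o(1)$,

$$
R_{2T}\ge\frac{\gamma T}{100}=\frac{c_0\sqrt{r_*}}{100}\,T^{2/3}.\qquad∎
$$

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
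- I. Bogunovic, A. Krause and J. Scarlett. Corruption-tolerant Gaussian process bandit optimization. *AISTATS*, 2020.
- M. Che, T.-Y. Tseng, T. Eimer, M. Lindauer and A. von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. arXiv:2607.26680, 2026.
- Z. Dai et al. Batch Bayesian optimization for replicable experimental design. *NeurIPS*, 2023.
- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33, 1945.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
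- A. Makarova, I. Usmanova, I. Bogunovic and A. Krause. Risk-averse heteroscedastic Bayesian optimization. *NeurIPS*, 2021.
- J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.
- J. Shin, A. Ramdas and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.
- J. Shin, A. Ramdas and A. Rinaldo. On conditional versus marginal bias in multi-armed bandits. *ICML*, 2020.
- VeRA-BO. Replication-free risk-averse Bayesian optimization via disentangled uncertainty learning. arXiv:2612.20809, 2026.
- L. Wang, Y. Chen and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.
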